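\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\erf}{\operatorname{erf}}

\begin{document}

\title{Half of the centered spectrum of a random matrix from a stochastic heat equation converges in total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $n\times n$ matrix, with Gaussian diagonal, that discretizes the Schr\"odinger operator with white noise potential on $[0,1]$.
Center each eigenvalue at its noiseless value. For every $K\le n/2$, the joint laws of the first $K$ eigenvalues of the matrix and of the operator are then within $K^{3/2}n^{-2+o(1)}$ in total variation.
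This order is attained when $n^{2/3+\varepsilon}\le K\le n/2$, and convergence fails when $K>n/2$.
Without centering, the distance tends to zero if and only if $K=o(n^{4/9})$, and we find its exact asymptotics for $K\ge n^{\varepsilon}$.
The threshold $n^{4/9}$ persists for a class of smooth non-Gaussian entries satisfying a Poincar\'e inequality.
\end{abstract}

{\bf 2020 Mathematics Subject Classification: 15B52, 47H40, 60H25}
\\

\textbf{Keywords:} Stochastic heat equation, white noise potential, random matrix, eigenvalues, total variation.

\section{The heat model and its matrix}

A basic model of diffusion in a random medium is the heat equation with multiplicative noise,
\[
\frac{\partial u}{\partial t}=\beta\frac{\partial^2u}{\partial x^2}+u\times\text{noise},\qquad t>0,\ x\in[0,1],
\]
where $\beta>0$. Its spatial part leads to the random Schr\"odinger operator
\[
L=\beta\frac{d^2}{dx^2}+B'
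\]
with Dirichlet boundary conditions, $B$ being a Brownian motion. Write $N:=n+1$. Pacheco \cite{Pacheco1} approximated $L$ by the $n\times n$ matrix
\[
A_n:=\left[\begin{array}{cccc}
\sqrt N\xi_1-2\beta N^2&\beta N^2&&\\
\beta N^2&\sqrt N\xi_2-2\beta N^2&\ddots&\\
&\ddots&\ddots&\beta N^2\\
&&\beta N^2&\sqrt N\xi_n-2\beta N^2
\end{array}\right],
\]
with independent standard Gaussian $\xi_j$. The main theorem of \cite{Pacheco2} says that, for fixed $k$, the $k$-th eigenvalue of $A_n$ converges in law to that of $L$.

General criteria for the joint convergence in law of a fixed number of eigenvalues of tridiagonal matrices were given by Ram\'irez, Rider and Vir\'ag \cite{RRV}, Bloemendal and Vir\'ag \cite{BV} and Gaudreau Lamarre \cite{GL}.
For the $\beta$-ensembles, Kwak \cite{Kwak} recently obtained sharp rates for couplings of the inverses with their operator limits.
Dong, Jian and Yuan \cite{DJY} found the leading random term of the high eigenvalues of $L$.
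In numerical analysis, Paine, de Hoog and Anderssen \cite{PHA} showed that, for smooth deterministic potentials, subtracting the error made for the zero potential improves the error in the $k$-th eigenvalue from $O(k^4/n^2)$ to $O(k/n^2)$. Our centering is their correction.

Here we ask how many eigenvalues of $A_n$ one can observe before the matrix can be told apart from the operator. This concerns the total variation distance in growing dimension, which to our knowledge has not been estimated for this model.
After centering, the answer is exactly $\lfloor n/2\rfloor$, and at that index the distance is $n^{-1/2+o(1)}$ (Theorem \ref{Main}).
Without centering, the transition occurs at the order $n^{4/9}$ and has an explicit profile (Theorem \ref{Raw}).
For a fixed number of eigenvalues, the convergence in law of \cite{Pacheco2} becomes a total variation bound $n^{-2+o(1)}$.
Theorem \ref{Univ} extends the transition at $n^{4/9}$ to smooth entries with a Poincar\'e inequality.

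The idea is to regard $A_n$ as a continuous operator with a comb of point masses, and to compare the meshes $1/N$ and $1/(2N)$. The leading difference between the two spectra is a derivative along a vector field that preserves the Gaussian measure, and so it hardly affects the law.

\subsection{Operators with rough potentials}

\begin{definition}
For $Q\in L^2[0,1]$, the Dirichlet operator $-d^2/dx^2+Q'$ is the one given by the bilinear form
\[
\int_0^1u'y'\,dx-\int_0^1Q\,(uy)'\,dx,\qquad u,y\in H_0^1[0,1].
\]
With $\sigma:=1/\beta$, the choice $Q=-\sigma B$ defines $-L/\beta$.
\end{definition}

We take the following facts from \cite{SS}; the Brownian case goes back to \cite{FN}.

\begin{theorem}\label{Basic}
For real $Q$, the operator is self-adjoint and bounded below, and has compact resolvent. For real or complex $Q$, a nonzero $u\in H_0^1$ is an eigenfunction with eigenvalue $\lambda$ if and only if $u$ and $v:=u'-Qu$ solve
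\begin{equation}\label{System}
u'=Qu+v,\qquad v'=-(Q^2+\lambda)u-Qv.
\end{equation}
\end{theorem}

Thus the eigenvalues are simple for real $Q$. By the min-max principle they are continuous functions of $Q\in L^2$.

Let $\mathcal X$ be the space of bounded even complex sequences $q=(q_m)_{m\in\mathbb Z}$, with $\|q\|:=\sup|q_m|$. We view $q$ as the potential $\sum_mq_me^{i\pi mx}$, whose primitive
\[
Q(x)=q_0x+\sum_{m\ge1}\frac{2q_m}{\pi m}\sin\pi mx
\]
satisfies $\|Q\|_2\le2\|q\|$. Call the resulting operator $H_q$. For real $q$, let $\lambda_1(q)<\lambda_2(q)<\cdots$ be its eigenvalues. In the basis $\sqrt2\sin\pi lx$, $l\ge1$, its matrix is
\[
\pi^2l^2\delta_{lm}+W_{lm},\qquad W_{lm}:=q_{l-m}-q_{l+m}.
\]
If $u$ has coefficients $c_l$ in this basis, Carlson's inequality gives
\begin{equation}\label{Form}
\Big|\int Q\,(u^2)'\Big|\le2\|q\|\Big(\sum|c_l|\Big)^2\le C\|q\|\,\|u\|_2\|u'\|_2.
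\end{equation}
Hence $-C\|q\|^2\le\lambda_k(q)\le C(k^2+\|q\|^2)$ for real $q$.

\subsection{The matrix and convergence in law}\label{SecMatrix}

Let $\lambda_k^{(n)}$ and $\lambda_k$ be the eigenvalues of $-A_n/\beta$ and $-L/\beta$, in increasing order. Multiplication by $-\beta$ gives those of $A_n$ and $L$, and leaves total variation distances unchanged. Without noise, $\lambda_k$ equals $\pi^2k^2$ and $\lambda_k^{(n)}$ equals
\[
\mu_k^{(n)}:=4N^2\sin^2\frac{\pi k}{2N}.
\]

We now encode the matrix by an element of $\mathcal X$. Every $2N$-periodic $p\in\mathcal X$ can be written uniquely as $p_m=\sum_{j=0}^NV_j\cos(\pi mj/N)$. Comparing matrix elements shows that its potential form is $\sum_jV_ju(j/N)^2$. Let $J_N(p)$ be the $n\times n$ tridiagonal matrix with diagonal entries $2N^2+NV_j$, $1\le j\le n$, and off-diagonal entries $-N^2$.

Take two more independent copies $\xi_0,\xi_N$ of $\xi_1$. Set $V_j=-\sigma\xi_j/\sqrt N$ for $1\le j\le n$, and $V_j=-\sigma\xi_j/\sqrt{2N}$ for $j=0,N$. Then $J_N(p)=-A_n/\beta$, and orthogonality of the discrete cosines gives
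\begin{equation}\label{Cov}
\E\,p_mp_{m'}=\frac{\sigma^2}2\big(1_{m\equiv m'}+1_{m\equiv-m'}\big),
\end{equation}
with congruences modulo $2N$. Put $\sigma_0:=\sigma$ and $\sigma_m:=\sigma/\sqrt2$ for $m\ge1$. For $g=(g_0,g_1,\ldots)$, let $P_Ng$ be the $2N$-periodic element of $\mathcal X$ with
\[
(P_Ng)_m=\sigma_mg_m\quad(0\le m<N),\qquad(P_Ng)_N=\sigma g_N.
\]
By (\ref{Cov}), $p=P_Ng$, where $(g_0,\ldots,g_N)$ is the image of $(\xi_0,\ldots,\xi_N)$ under an orthogonal matrix with entries bounded by $\sqrt{2/N}$. Define
\[
G_k^N(g):=\big(k\text{-th eigenvalue of }J_N(P_Ng)\big)-\mu_k^{(n)}.
\]
When the $g_m$ are independent standard Gaussians, $(G_k^N(g))_k$ has the law of $(\lambda_k^{(n)}-\mu_k^{(n)})_k$. We use the same variables for all $N$, namely $g_m=-\int_0^1e_m\,dB$, where $e_0=1$ and $e_m=\sqrt2\cos\pi mx$. Then the primitive of $P_Ng$ tends to $-\sigma B$ in $L^2[0,1]$, in mean square.

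The result that we improve is the following. It is not used in our proofs.

\begin{theorem} (Pacheco \cite{Pacheco2})
For each fixed $k$, $\lambda_k^{(n)}\to\lambda_k$ in distribution as $n\to\infty$.
\end{theorem}

\subsection{Convergence in total variation}

Write $\dtv(X,X'):=\sup_A|\Prob(X\in A)-\Prob(X'\in A)|$. For $1\le K\le n$ let
\begin{align*}
d(n,K)&:=\dtv\big((\lambda_k^{(n)})_{k\le K},\ (\lambda_k)_{k\le K}\big),\\
d^c(n,K)&:=\dtv\big((\lambda_k^{(n)}-\mu_k^{(n)})_{k\le K},\ (\lambda_k-\pi^2k^2)_{k\le K}\big).
\end{align*}
Both are nondecreasing in $K$.

\begin{theorem}\label{Main}
Let the $\xi_j$ be standard Gaussian. There is $C=C(\beta)$ such that, with $\Lambda_n:=\exp(C\sqrt{\log n})$ and $n\ge2$, the following hold.
\begin{itemize}
\item[(a)] If $1\le K\le n/2$, then $d^c(n,K)\le\Lambda_nK^{3/2}n^{-2}$.
\item[(b)] If $\Lambda_nn^{2/3}\le K\le n/2$, then $d^c(n,K)\ge\Lambda_n^{-1}K^{3/2}n^{-2}$.
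\item[(c)] $d^c(n,K_n)\to0$ if and only if $K_n\le n/2$ for all large $n$. If $K_n\ge n/2+1$, then $d^c(n,K_n)\to1$.
\end{itemize}
\end{theorem}

The proof rests on five lemmas, for which we fix some conventions. Constants $C,c>0$ depend only on $\beta$. Given $a\ge2$, the symbol $\Lambda$ stands for $e^{Ca}$, where $C$ may increase from one occurrence to the next. Let $\mathcal B_a$ be the set of real $q$ with $\|q\|\le a$. A statement holds \emph{near} $\mathcal B_a$ if it holds on the convex set of $q\in\mathcal X$ at distance less than $1/\Lambda$ from $\mathcal B_a$. We use the same word for the cube $[-a,a]^\nu$ in $\mathbb C^\nu$ with the maximum norm. Replacing $a$ by a constant multiple only changes the constant in $\Lambda$.

If $\psi$ is analytic and $|\psi|\le\eta$ near one of these sets, Cauchy's estimates bound the norms of $D\psi$ and $D^2\psi$ by $\Lambda\eta$ near the set. For the cube this gives, whatever the dimension $\nu$,
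\begin{equation}\label{Cauchy}
\sum_i|\partial_i\psi|+\Big(\sum_{i,j}|\partial_i\partial_j\psi|^2\Big)^{1/2}\le\Lambda\eta.
\end{equation}
Indeed, the double sum is the mean square of $D^2\psi$ evaluated on two independent vectors of random signs.

Put $\theta_k:=\log(2k)/k$, so that $\sum_{l\ge1,\,l\ne k}|l^2-k^2|^{-1}\le C\theta_k$. Define
\begin{gather*}
Y_k(q):=\lambda_k(q)-\pi^2k^2,\qquad R_k(q):=Y_k(q)-(q_0-q_{2k}),\\
S_k(q):=\sum_{l\ge1,\,l\ne k}\frac{W_{kl}^2}{\pi^2(k^2-l^2)}.
\end{gather*}
For white noise, $q_0-q_{2k}$ is the random term found in \cite{DJY}.

\begin{lemma}\label{LemAn}
Uniformly in $k\ge1$, the function $\lambda_k(q)$ extends analytically near $\mathcal B_a$ as an eigenvalue of $H_q$, and there
\[
|R_k|\le\Lambda\theta_k,\qquad|R_k-S_k|\le\Lambda\theta_k^2.
\]
It has an eigenfunction $\phi_k=\sum_{l\in\mathbb Z}\varphi_le^{i\pi lx}$, with $\varphi$ odd and $\int_0^1\phi_k^2=1$, such that
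\begin{equation}\label{Decay}
|\varphi_l|\le\Lambda\omega_l,\qquad\omega_l:=(1+|l^2-k^2|)^{-1}.
\end{equation}
The Fourier coefficients $f=\varphi*\varphi$ of $\phi_k^2$ satisfy
\begin{equation}\label{Grad}
D\lambda_k(q)r=\sum_mf_mr_m,\qquad\sum_m|f_m|\le\Lambda,\qquad|f_m|\le\frac\Lambda{m^2}\ \text{ for }|m|\ge4k.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $k\ge k_0:=Ca^2$, with $C$ large, and let $q$ be complex with $\|q\|\le2a$. On the set of $c\in\ell^1$ with $c_k=1$ and $\sum_{l\ne k}|c_l|\le1$, consider the map
\[
c_l\longmapsto\frac{(Wc)_k\,c_l-(Wc)_l}{\pi^2(l^2-k^2)},\qquad l\ne k.
\]
Since $|W_{lm}|\le4a$, the numerator is bounded by $16a$ and is $16a$-Lipschitz in $c$. As $a\theta_k$ is small, the map is a contraction of the set. Its fixed point is analytic in $q$, and is an eigenvector with eigenvalue $\pi^2k^2+(Wc)_k$. For real $q$ this eigenvalue is $\lambda_k(q)$, by simplicity and continuity along $tq$, $0\le t\le1$. Moreover $\sum_{l\ne k}|c_l|\le Ca\theta_k\le1/2$, whence
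\[
c_l=\frac{-W_{lk}+O(a^2\theta_k)}{\pi^2(l^2-k^2)},\qquad(Wc)_k=W_{kk}+S_k+O(a^3\theta_k^2).
\]
This gives the bounds on $R_k$. Since $|\sum c_l^2-1|\le1/4$, normalization yields $\sum|\varphi_l|\le C$.

For the remaining $k$ we use (\ref{System}). Let $\|q\|\le2a$, $\operatorname{Re}\lambda\ge-Ca^2$ and $|\operatorname{Im}\lambda|\le1$, and put $\rho:=a+\sqrt{(\operatorname{Re}\lambda)_+}$. In the variables $(u,v/\rho)$, the coefficient matrix is a real antisymmetric matrix plus one with entries bounded by $|Q|+(|Q|^2+|\rho^2-\lambda|)/\rho$. This function has integral at most $Ca$. By Gronwall's inequality, every nonzero solution satisfies
\begin{equation}\label{Transfer}
\Lambda^{-1}\le\frac{|(u,v/\rho)(x)|}{|(u,v/\rho)(0)|}\le\Lambda,\qquad0\le x\le1.
\end{equation}

Now let $k<k_0$, $q\in\mathcal B_a$, $\lambda=\lambda_k(q)$ and $(u,v)(0)=(0,1)$. Then $\rho\le Ca^2$, so $\Lambda^{-1}\le|u|+|v|\le\Lambda$. By (\ref{Form}), $\|u'\|_2\le\Lambda\|u\|_2$, and hence $\|v\|_2\le\Lambda\|u\|_2$. It follows that $\int u^2\ge1/\Lambda$. From $(v\,\partial_\lambda u-u\,\partial_\lambda v)'=u^2$ we get $v(1)\,\partial_\lambda u(1)=\int u^2$, so $|\partial_\lambda u(1)|\ge1/\Lambda$.

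Both $u(1)$ and $\int u^2$ are analytic in $(\lambda,q)$, and are bounded by $\Lambda$ within distance $1$ of the given point. By Cauchy's estimates and Rouch\'e's theorem, the zero $\lambda_k$ of $u(1)$ continues analytically to a ball of radius $1/\Lambda$ about $q$. On this ball it moves by at most $1$, and $|\int u^2|\ge1/\Lambda$. These continuations equal $\lambda_k$ at real points, so they agree on overlaps. Also $\sum|\varphi_l|\le C\|\phi_k'\|_2\le\Lambda$. The bounds on $R_k$ hold because $\theta_k\ge1/\Lambda$.

In both cases $|Y_k|+\sum|\varphi_l|\le\Lambda$. The eigenvalue equation
\begin{equation}\label{Eigen}
(\pi^2l^2-\lambda_k(q))\varphi_l=-(q*\varphi)_l
\end{equation}
then gives (\ref{Decay}). The formula for $D\lambda_k$ follows by differentiating the eigenvalue equation and pairing with $\phi_k$. The other two claims in (\ref{Grad}) follow from $\sum\omega_l\le C$ and from $\omega_l\le C/l^2$ for $|l|\ge2k$.
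\end{proof}

The gradients of the eigenvalues must be uniformly independent. For this we use the biorthogonal system of P\"oschel and Trubowitz \cite{PT}.

\begin{lemma}\label{LemRiesz}
For $q\in\mathcal B_a$ and every finitely supported real sequence $\alpha$, with Euclidean norm $|\alpha|$,
\[
\Big\|\sum_k\alpha_k\phi_k^2\Big\|_2\ge|\alpha|/\Lambda.
\]
\end{lemma}

\begin{proof}
Let $(u_l,v_l)$ and $(\tilde u_l,\tilde v_l)$ solve (\ref{System}) at $\lambda_l(q)$ with initial values $(0,1)$ and $(1,0)$. By (\ref{Transfer}), the function
$(u_l\tilde u_l)'=v_l\tilde u_l+u_l\tilde v_l+2Qu_l\tilde u_l$
has $L^2$ norm at most $\Lambda$. If $y,z$ are solutions at energies $\lambda,\lambda'$, their Wronskian $[y,z]=yz'-y'z$ is absolutely continuous, with derivative $(\lambda-\lambda')yz$. Integration by parts gives
\[
2\int\phi_k^2\,(u_l\tilde u_l)'=\int\big(\phi_k\tilde u_l\,[\phi_k,u_l]+\phi_ku_l\,[\phi_k,\tilde u_l]\big).
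\]
For $k\ne l$ the last integrand is a constant times the derivative of $[\phi_k,u_l][\phi_k,\tilde u_l]$, which vanishes at both ends. For $k=l$ it equals $-\phi_k^2$. Writing $\Psi=\sum\alpha_k\phi_k^2$, we conclude that $|\alpha_l|\le\Lambda\|\Psi\|_2$ for every $l$.

Cauchy's estimate for $R_k$ and (\ref{Grad}) give $\|\phi_k^2-1+\cos2\pi kx\|_2\le\Lambda\theta_k$. Choose $k_1\le\Lambda$ so that the squares of these norms, summed over $k>k_1$, total at most $1/25$. Then
\[
\Big(\frac1{\sqrt2}-\frac15\Big)\Big(\sum_{k>k_1}\alpha_k^2\Big)^{1/2}
\le\Big\|\sum_{k>k_1}\alpha_k\phi_k^2\Big\|_2
\le\|\Psi\|_2+\Lambda\sum_{k\le k_1}|\alpha_k|\le\Lambda\|\Psi\|_2.
\]
Together with the bound on the first $k_1$ coefficients, this proves the lemma.
\end{proof}

Next we relate $J_N(p)$ to $H_p$. The tool is the classical correspondence between point interactions and difference equations; see \cite[Chapter III.2]{AGHH}.

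\begin{lemma}\label{LemComb}
Assume $\Lambda\le N\le e^{a^2}$ and $k\le2N/3$, and put $s_k:=\frac{\pi k/N}{\sin(\pi k/N)}$. Then $G_k^N$ is analytic near $[-a,a]^{N+1}$, and there, with $p=P_Ng$,
\begin{align}
G_k^N(g)&=Y_k(p)+O(\Lambda k/N^2),\label{Comb1}\\
G_k^N(g)&=p_0-p_{2k}+s_kS_k(p)+O(\Lambda/k^2)=p_0-p_{2k}+O(\Lambda/k).\label{Comb2}
\end{align}
\end{lemma}

\begin{proof}
For $E=\kappa^2$ let
\[
s(E):=\frac{\kappa/N}{\sin(\kappa/N)},\qquad\tau(E):=2N^2\big(1-\cos(\kappa/N)\big).
\]
These are analytic for $|E|<\pi^2N^2$, and $\tau'=1/s$. For $|E-\pi^2k^2|\le N^2$ we have $|s'|+|\tau''|\le C/N^2$. Also $s(\pi^2k^2)=s_k\in[1,3]$ and $\tau(\pi^2k^2)=\mu_k^{(n)}$.

Apply Lemma \ref{LemAn} with $4\max(1,\sigma)a$ in place of $a$, and let $\Lambda_0$ be the resulting bound on $|Y_k|$. For $N\ge\Lambda$, the map $y\mapsto Y_k\big(s(\pi^2k^2+y)p\big)$ is a contraction of the disc $|y|\le\Lambda_0$. Its fixed point is analytic in $g$ and satisfies $y=Y_k(s_kp)+O(\Lambda/N^2)$.

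Thus $E=\pi^2k^2+y$ is an eigenvalue of $H_{s(E)p}$. Its eigenfunction solves $-u''=Eu$ between grid points, and $u'$ jumps by $s(E)V_ju_j$ at $j/N$, where $u_j:=u(j/N)$. Solving on the two adjacent intervals gives
\[
u_{j+1}+u_{j-1}=\big(2\cos(\kappa/N)+V_j/N\big)u_j.
\]
The $u_j$ are not all zero, since $\sin(\kappa/N)/\kappa\ne0$. So $\tau(E)$ is an eigenvalue of $J_N(p)$. For real $g$ it is the $k$-th one, by continuity along $tg$ and simplicity of the spectrum of a Jacobi matrix. Therefore
\[
G_k^N(g)=\tau(\pi^2k^2+y)-\tau(\pi^2k^2)=p_0-p_{2k}+s_k^{-1}R_k(s_kp)+O(\Lambda/N^2).
\]
As $\theta_k\le\Lambda/k$ and $S_k$ is quadratic, (\ref{Comb2}) follows from Lemma \ref{LemAn}. For (\ref{Comb1}), note that $s_k-1\le Ck^2/N^2$, and that $s\mapsto s^{-1}R_k(sp)$ has derivative $O(\Lambda/k)$ on $[1,3]$.
\end{proof}

The sequences $P_Ng$ and $P_{2N}g$ differ only at high frequencies. Such a change acts on the eigenvalues like a small change at low frequencies.

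\begin{lemma}\label{LemHigh}
Assume $2k<N\le e^{a^2}$. Let $p,p'$ be near $\mathcal B_a$, with $p_m=p'_m$ for $|m|<N$. Then $|Y_k(p')-Y_k(p)|\le\Lambda/N$. More precisely,
\[
Y_k(p')-Y_k(p)=\sum_{|j|<N}f_j\,\Xi_j+O(\Lambda k/N^2),
\]
where $f$ is evaluated at $p$ and
\[
\Xi_j=\Xi_{-j}:=-\frac1{\pi^2}\sum_{|m|\ge N}\frac{(p'_m-p_m)(p'_{m-j}+p_{m-j})}{m^2}.
\]
\end{lemma}

\begin{proof}
Note that $|\Xi_j|\le Ca^2/N$. If $4k>N$, both claims follow from $|R_k|\le\Lambda/N$, since the linear parts agree. So let $4k\le N$. Put $r=p'-p$ and $p^t=p+tr$, and let $f^t$ correspond to $p^t$. By (\ref{Grad}),
\begin{equation}\label{Path}
Y_k(p')-Y_k(p)=\int_0^1\sum_{|m|\ge N}f_m^t\,r_m\,dt=O(\Lambda/N).
\end{equation}
The same bound holds for $Y_k(\tilde p+tr)-Y_k(\tilde p)$ when $\tilde p$ is within $1/\Lambda$ of $p$. Cauchy's estimate in $\tilde p$ therefore gives
\begin{equation}\label{Freeze}
\sum_j|f_j^t-f_j|\le\Lambda/N.
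\end{equation}

Let $\varphi$ correspond to $p^t$. From $m^2=l^2+(m-l)^2+2l(m-l)$ and (\ref{Eigen}),
\[
\pi^2m^2f_m^t=-2(p^t*f^t)_m+2\lambda_k(p^t)f_m^t+2\pi^2\sum_ll(m-l)\varphi_l\varphi_{m-l}.
\]
Let $|m|\ge4k$. The middle term is $O(\Lambda k^2/m^2)$. In the last sum we may assume by symmetry that $|m-l|\ge|l|$, and then $|m-l|\,\omega_{m-l}\le C/\max(|m|,|l|)$. Since
\[
\sum_{|l|\le|m|}|l|\omega_l\le C(k+\log|m|),\qquad\sum_{|l|>|m|}\omega_l\le C/|m|,
\]
we obtain
\[
f_m^t=-\frac2{\pi^2m^2}\sum_jf_j^t\,p_{m-j}^t+O\Big(\Lambda\frac{k+\log|m|}{|m|^3}\Big).
\]
Insert this in (\ref{Path}). The error terms add up to $O(\Lambda k/N^2)$, and each $f_j^t$ receives a coefficient of size $O(a^2/N)$. By (\ref{Freeze}) we may replace $f^t$ by $f$, and by (\ref{Grad}) we may discard the terms with $|j|\ge N$, each at a cost $O(\Lambda/N^2)$. The coefficient of $f_j$ integrates over $t$ to $\Xi_j$.
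\end{proof}

The last lemma turns such estimates into total variation bounds. The method is the integration by parts of Malliavin calculus, as in \cite{BC}. We need constants that do not depend on either dimension.

Let $g\in\mathbb R^\nu$ have density $e^{-U}$, with $U\in C^2$ and $D^2U\le C_0I$. For a vector field $u$, put $\delta(u):=u\cdot\nabla U-\operatorname{div}u$. If $u$ is Lipschitz with compact support, integration by parts gives $\E[u\cdot\nabla\psi]=\E[\psi\,\delta(u)]$ and
\begin{equation}\label{Skor}
\E\,\delta(u)^2=\E\big[u\cdot D^2U\,u+\operatorname{tr}\big((Du)^2\big)\big]\le C_0\E|u|^2+\E\|Du\|_{\HS}^2.
\end{equation}
Here $\|\cdot\|_{\HS}$ is the Euclidean norm of the array of entries.

\begin{lemma}\label{LemTV}
Let $F,G:\mathbb R^\nu\to\mathbb R^K$ be measurable, and smooth in a neighborhood of $[-a,a]^\nu$. Let $w$ be a smooth vector field with $\delta(w)=0$. Put
\[
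F^t:=(1-t)F+tG,\qquad Z^t:=G-F-DF^t\,w.
\]
Suppose that on the cube $\max_i|w_i|\le1$ and, for all $t\in[0,1]$ and $\alpha\in\mathbb R^K$,
\begin{equation}\label{Regular}
|(DF^t)^T\alpha|\ge|\alpha|/\Gamma,\qquad\|D^2F^t\|_{\HS}\le\Gamma,
\end{equation}
where $\Gamma\ge1$. Suppose also that $|Z^t|+\|DZ^t\|_{\HS}\le\eta$ there. Then, with $C$ depending only on $C_0$,
\[
\dtv(F(g),G(g))\le C\,\Gamma^3\eta+C\,\Prob\big(\max_i|g_i|>a-1\big).
\]
\end{lemma}

\begin{proof}
Let $J=DF^t$, $J^+=J^T(JJ^T)^{-1}$ and $u=J^+Z^t$, so that $G-F=J(u+w)$. We have $\|J^+\|\le\Gamma$ and
\[
\partial_iJ^+=-J^+(\partial_iJ)J^++(I-J^+J)(\partial_iJ)^T(JJ^T)^{-1},
\]
where $I-J^+J$ is an orthogonal projection. Hence $|u|\le\Gamma\eta$ and $\|Du\|_{\HS}\le3\Gamma^3\eta$ on the cube.

Let $\chi:=\min\{1,(a-\max_i|g_i|)_+\}$, so that $\sum_i|\partial_i\chi|\le1$ almost everywhere. For smooth $\psi$ with $|\psi|\le1$,
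\[
\frac d{dt}\E\big[\chi\,\psi(F^t)\big]=\E\big[\chi\,(u+w)\cdot\nabla(\psi\circ F^t)\big]
=\E\big[\psi(F^t)\big(\delta(\chi u)-w\cdot\nabla\chi\big)\big].
\]
By (\ref{Skor}), $\E|\delta(\chi u)|\le C\Gamma^3\eta$. Both $|w\cdot\nabla\chi|$ and $1-\chi$ are bounded by the indicator of $\{\max_i|g_i|>a-1\}$. Integrate over $t$ and take the supremum over $\psi$.
\end{proof}

We can now assemble the proof. From here on $N$ is large and $a=10\sqrt{\log N}$; bounded values of $N$ are covered by enlarging the constant in $\Lambda_n$. Thus $\Lambda=N^{o(1)}$, it absorbs powers of $\log N$, and the event
\[
\mathcal G:=\{|g_m|\le a-1\text{ for all }m\le N^2\}
\]
has probability at least $1-N^{-30}$. We write $G^N=(G_k^N)_{k\le K}$.

\bigskip
\begin{proof}[Proof of Theorem \ref{Main}(a)]
Here $2K<N$. We apply Lemma \ref{LemTV} to $F=G^{2N}$ and $G=G^N$, as functions of $(g_0,\ldots,g_{2N})$. Set $p=P_{2N}g$ and $p'=P_Ng$.

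\emph{Step 1: the conditions (\ref{Regular}).}
By (\ref{Comb2}), $F_k^t$ is a linear function plus $O(\Lambda/k)$ near the cube. So (\ref{Cauchy}) gives $\|D^2F^t\|_{\HS}\le\Lambda$.

Let $\phi_k$ be the eigenfunction at $p$, and put $\gamma_{km}:=\sigma\int_0^1\phi_k^2e_m$. Thus $\gamma_{k0}=\sigma_0f_0$ and $\gamma_{km}=2\sigma_mf_m$ for $m\ge1$. By (\ref{Comb1}) and Lemma \ref{LemHigh}, $F_k^t-Y_k(p)=O(\Lambda/N)$ near the cube. We apply (\ref{Cauchy}) to this difference, and differentiate $Y_k(P_{2N}g)$ by (\ref{Grad}), noting that $\sum_{|m|\ge2N}|f_m|\le\Lambda/N$. The result is that, near the cube,
\begin{equation}\label{Close}
\sum_{m\ge0}|\partial_mF_k^t-\gamma_{km}|\le\Lambda/N,
\end{equation}
where $\partial_mF_k^t=0$ for $m>2N$. On the cube, Parseval's identity and Lemma \ref{LemRiesz} now give
\[
|(DF^t)^T\alpha|\ge\sigma\Big\|\sum_k\alpha_k\phi_k^2\Big\|_2-\frac{\Lambda\sqrt K}N|\alpha|\ge|\alpha|/\Lambda.
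\]
So (\ref{Regular}) holds with $\Gamma=\Lambda$.

\emph{Step 2: the vector field.}
Define $\zeta_j:=\Xi_j/\sigma_j$ for $0\le j<N$, and $\zeta_j:=0$ for $N\le j\le2N$. By (\ref{Comb1}) and Lemma \ref{LemHigh},
\begin{equation}\label{Diff}
G_k-F_k=\sum_j\gamma_{kj}\zeta_j+O(\Lambda k/N^2).
\end{equation}
Each of $p_m$ and $p_m'$ is a bounded multiple of one coordinate $g_i$, with $i\equiv\pm m$ modulo $2N$. The sum of $m^{-2}$ over the $|m|\ge N$ in one residue class is $O(N^{-2})$. Hence
\[
\zeta_j=\sum_{i,l=0}^{2N}T_{jil}\,g_ig_l,\qquad|T_{jil}|\le C/N^2,
\]
and $T_{jil}=0$ unless $j\pm i\pm l\equiv0$ modulo $2N$ for some choice of signs.

We claim that $|\E\zeta_j|\le C/N^2$. For $0<j<N$, only boundedly many $i$ have $T_{jii}\ne0$, which proves it. For $j=0$, the numerator in $\Xi_0$ is $p_m'^2-p_m^2$, and this has mean zero unless $N$ divides $m$.

Let $\mathbf e_j$ be the coordinate vectors. The field $\zeta-\E\zeta$ is the sum of the terms $T_{jil}(g_ig_l-\delta_{il})\mathbf e_j$. For the Gaussian measure,
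\[
\delta\big((g_ig_l-\delta_{il})\mathbf e_j\big)=g_jg_ig_l-\delta_{il}g_j-\delta_{ji}g_l-\delta_{jl}g_i,
\]
which is symmetric in $j,i,l$. In each term, keep the coefficient $T_{jil}$ and permute the indices of $(g_ig_l-\delta_{il})\mathbf e_j$ so that the largest one labels the coordinate vector. Call the resulting field $\tilde\zeta$. By the symmetry,
\[
w:=\zeta-\E\zeta-\tilde\zeta\quad\text{satisfies}\quad\delta(w)=0.
\]
In a triple with nonzero coefficient, any two indices leave boundedly many choices for the third. So there are $O(1+j)$ such triples with largest index $j$. Near the cube, therefore,
\[
|\zeta_j-w_j|\le Ca^2(1+j)/N^2,\qquad|w_j|\le Ca^2/N\le1.
\]

\emph{Step 3: conclusion.}
By (\ref{Grad}), $\sum_{j\le2N}(1+j)|\gamma_{kj}|\le\Lambda(k+\log N)\le\Lambda k$. So (\ref{Diff}) remains true with $w$ in place of $\zeta$. By (\ref{Close}), we may then replace $\gamma_{kj}$ by $\partial_jF_k^t$ at a cost $O(\Lambda/N^2)$. This shows that
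\[
Z_k^t=O(\Lambda k/N^2)\quad\text{near the cube.}
\]
Since $Z_k^t$ is analytic, (\ref{Cauchy}) gives the same bound for its gradient. Lemma \ref{LemTV} applies with $\eta=\Lambda K^{3/2}/N^2$, and yields
\[
\dtv(G^N,G^{2N})\le e^{C\sqrt{\log N}}K^{3/2}/N^2.
\]
Summing over $N,2N,4N,\ldots$, we get the same bound, with a larger $C$, for $\dtv(G^N,G^{2^jN})$, uniformly in $j$.

For fixed $K$, $G^M$ tends in probability to $(\lambda_k-\pi^2k^2)_{k\le K}$ as $M\to\infty$. This follows from (\ref{Comb1}), the convergence of the primitives of $P_Mg$, and the continuity of eigenvalues in $Q$. Since total variation is lower semicontinuous under convergence in law, (a) is proved.
\end{proof}

In the next two proofs $M:=N^2$. By (a), the centered eigenvalues of the operator may be replaced by $G^M$ at a cost $\Lambda K^{3/2}N^{-4}$ in total variation, which is negligible.

\medskip
\begin{proof}[Proof of Theorem \ref{Main}(b)]
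We distinguish the laws by the skewness of the spacings. Let
\[
\Theta(y):=\sum_{K/4\le k<K/2}(y_{k+1}-y_k)^3.
\]
All sums over $k$ in this proof have this range. Take $N'\in\{N,M\}$ and $p=P_{N'}g$, and compute $s_k$ with $N'$. Put $\Delta_k:=p_{2k}-p_{2k+2}$, which has variance $\sigma^2$. By (\ref{Comb2}) and $s_{k+1}-s_k=O(1/N)$, on $\mathcal G$ we have $\Theta(G^{N'})=\Theta_0+\Theta_1+O(\Lambda/K)$, where
\[
\Theta_0:=\sum_k\Delta_k^3,\qquad\Theta_1:=3\sum_ks_k\Delta_k^2\,(S_{k+1}(p)-S_k(p)).
\]
Clearly $\E\Theta_0=0$. For $i\in\{k,k+1\}$ and $l\ne i$,
\[
\E\,\Delta_k^2W_{il}^2=\sigma^2\,\E W_{il}^2+2(\E\,\Delta_kW_{il})^2.
\]
We evaluate this by (\ref{Cov}). For $l<2k$ it equals $\sigma^4$, except when $(i,l)$ is $(k,k+2)$ or $(k+1,k-1)$, where it equals $3\sigma^4/2$. For $l\ge2k$ it is bounded, and equals $\sigma^4$ outside boundedly many residue classes modulo $2N'$. Using $\sum_{l\ne i}(l^2-i^2)^{-1}=3/(4i^2)$, we find
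\[
\E\,\Delta_k^2S_k=-\frac{\sigma^4}{8\pi^2k}+O(K^{-2}),\qquad
\E\,\Delta_k^2S_{k+1}=\frac{\sigma^4}{8\pi^2k}+O(K^{-2}).
\]
Hence
\[
\E\Theta_1=\frac{3\sigma^4}{4\pi^2}\sum_k\frac{s_k}k+O(1/K).
\]
As $s_k-1$ is comparable to $(k/N')^2$, the main terms for $N'=N$ and $N'=M$ differ by at least $cK^2/N^2$.

The cubic polynomial $\Theta_0$ has second moment $O(K)$. Gaussian hypercontractivity \cite{Janson} bounds its $L^r$ norm by $Cr^{3/2}\sqrt K$ for $r\ge2$. Taking $r=30\log N$ shows that $|\Theta_0|\le\Lambda\sqrt K$ with probability at least $1-N^{-30}$. On $\mathcal G$ we also have $|\Theta_1|\le\Lambda$. So there is $\Lambda_1=e^{Ca}$ such that, for both values of $N'$, $|\Theta(G^{N'})|\le\Lambda_1\sqrt K$ outside an event of probability $2N^{-30}$.

Let $\bar\Theta$ be $\Theta$ truncated at $\pm\Lambda_1\sqrt K$. Since $\E(\Theta_0+\Theta_1)^2\le CN^2$, the Cauchy--Schwarz inequality on the exceptional event gives $\E\bar\Theta(G^{N'})=\E\Theta_1+O(\Lambda/K)$. Therefore
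\[
2\Lambda_1\sqrt K\;\dtv(G^N,G^M)\ge cK^2/N^2-\Lambda/K.
\]
For $K\ge\Lambda_nn^{2/3}$, with the constant in $\Lambda_n$ large enough, the right side is at least $cK^2/(2N^2)$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}(c)]
If $K\le n/2$, part (a) gives convergence. Otherwise $2K\ge N$.

Suppose $2K\ge N+1$, that is, $K\ge n/2+1$. Let $k=\lfloor N/2\rfloor+1\le K$ and $k'=N-k<k$. Then $(P_Ng)_{2k}=(P_Ng)_{2k'}$, so (\ref{Comb2}) shows that $G_k^N-G_{k'}^N\to0$ in probability. On the other hand, $G_k^M-G_{k'}^M$ tends in law to a centered Gaussian of variance $\sigma^2$. Hence $d^c\to1$.

Suppose $2K=N$. By (\ref{Comb2}), $G_K^N-G_{K-1}^N$ and $G_K^M-G_{K-1}^M$ tend in law to centered Gaussians of variances $3\sigma^2/2$ and $\sigma^2$. So $d^c$ stays away from zero.
\end{proof}

\subsection{Eigenvalues without centering}

We return to the eigenvalues themselves, as in \cite{Pacheco2}. Recall that $\erf(x)=\frac2{\sqrt\pi}\int_0^xe^{-t^2}dt$, and that a standard Gaussian vector $g$ satisfies $\dtv(g,g+z)=\erf(|z|/\sqrt8)$.

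\begin{theorem}\label{Raw}
Let the $\xi_j$ be standard Gaussian. For $n\ge2$ and $1\le K\le n$,
\[
d(n,K)\le e^{C\sqrt{\log n}}\,K^{9/2}n^{-2}.
\]
For each $\varepsilon>0$, uniformly in $n^\varepsilon\le K\le n$,
\[
d(n,K)=(1+o(1))\,\erf\Big(\frac{\beta\pi^4}{90}\,\frac{K^{9/2}}{n^2}\Big).
\]
In particular, $d(n,K_n)\to0$ if and only if $K_n=o(n^{4/9})$.
\end{theorem}

\begin{proof}
Since $d(n,K)$ is nondecreasing in $K$ and $0.45>4/9$, it suffices to treat $K\le N^{0.45}$. Let $F=G^N$ and
\[
b_k:=\mu_k^{(n)}-\pi^2k^2=-\frac{\pi^4k^4}{12N^2}\big(1+O(k^2/N^2)\big).
\]
By Theorem \ref{Main}(a), $d(n,K)=\dtv(F+b,F)+O(\Lambda K^{3/2}/N^2)$.

Let $\bar b$ be the average of $b_1,\ldots,b_K$. Define $z_0=\bar b/\sigma$ and $z_{2k}=-\sqrt2(b_k-\bar b)/\sigma$ for $1\le k\le K$, the other coordinates being zero. Replacing $g$ by $g+z$ adds $b_k$ to the linear term in (\ref{Comb2}). We have $\max|z_m|\le CK^4/N^2\le CN^{-1/5}$ and $|z|\le CK^{9/2}/N^2$. When $K\to\infty$, the identity $\frac19-\frac1{25}=(\frac4{15})^2$ gives
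\[
|z|\sim r:=\frac{\sqrt2}\sigma\Big(\sum_k(b_k-\bar b)^2\Big)^{1/2}\sim\sqrt8\;\frac{\beta\pi^4}{90}\,\frac{K^{9/2}}{n^2}.
\]

For the upper bounds, put $G(g):=F(g+z)-b$. By (\ref{Comb2}) and (\ref{Cauchy}), $G_k-F_k=O(\Lambda K^4/(kN^2))$ near the cube. So the first two derivatives of $G-F$ have Hilbert--Schmidt norms $O(\Lambda K^4/N^2)$. By Step 1 above, $F$ satisfies (\ref{Regular}) with $\Gamma=\Lambda$, and hence so do the interpolations between $F$ and $G$. Lemma \ref{LemTV} with $w=0$ gives
\[
\dtv(F+b,F)\le\dtv(F,G)+\dtv(g+z,g)\le\Lambda K^4/N^2+\erf(|z|/\sqrt8).
\]
This proves the first claim. It also proves the upper bound in the second, because $\Lambda K^4/N^2=o(\min(1,r))$ when $K\ge n^\varepsilon$.

For the lower bound, let $\alpha_k=2(b_k-\bar b)/(\sigma^2r)$ and $X=\alpha\cdot F$. Then $\sum\alpha_k=0$, $\alpha\cdot b=r$, $|\alpha|^2=2/\sigma^2$ and $|\alpha_k|\le C/\sqrt K$. By (\ref{Comb2}), on $\mathcal G$ the variable $X$ differs from a standard Gaussian by $O(\Lambda/\sqrt K)=o(1)$. Moreover,
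\[
\dtv(F+b,F)\ge\dtv(X+r,X)\ge\sup_x\Prob(x<X\le x+r).
\]
Pass to a subsequence along which $r$ converges in $[0,\infty]$. If the limit is positive, the choice $x=-r/2$ gives $\erf(r/\sqrt8)-o(1)$. If it is zero, cover $(-t,t]$ by $\lceil2t/r\rceil$ intervals of length $r$, and let first $n\to\infty$ and then $t\to0$. This shows that the supremum is at least $(1-o(1))\,r/\sqrt{2\pi}\sim\erf(r/\sqrt8)$.
\end{proof}

\begin{remark}
For fixed $K$ we have proved the upper bound $n^{-2+o(1)}$ only. The matching lower bounds are proved in the ranges of $K$ stated in Theorems \ref{Main}(b) and \ref{Raw}.
\end{remark}

\subsection{Non-Gaussian entries}

We need two known results. A Stein kernel of a centered random vector $X$ is a matrix function $\mathsf t$ with $\E[X_i\psi(X)]=\sum_j\E[\mathsf t_{ij}(X)\partial_j\psi(X)]$ for all test functions $\psi$. If the law of $X$ satisfies a Poincar\'e inequality, it has a square integrable Stein kernel \cite{CFP}. Let $\mathsf S^2=\E\|\mathsf t(X)-I\|_{\HS}^2$, and let $\mathsf H$ and $\mathsf I$ be the entropy and Fisher information of $X$ relative to the standard Gaussian. The HSI inequality \cite[Theorem 2.2]{LNP} states that
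\begin{equation}\label{HSI}
\mathsf H\le\tfrac12\mathsf S^2\log\big(1+\mathsf I/\mathsf S^2\big).
\end{equation}
The right side is increasing in $\mathsf S^2$ and in $\mathsf I$.

\begin{theorem}\label{Univ}
Let the $\xi_j$ be i.i.d.\ with mean $0$, variance $1$ and density $e^{-U_0}$, where $U_0\in C^2(\mathbb R)$ and $U_0''$ is bounded. Assume that their law satisfies a Poincar\'e inequality. Then $d^c(n,K_n)\to0$ whenever $K_n=o(\sqrt{n/\log n})$, and
\[
\max_{1\le K\le n}\Big|d(n,K)-\erf\Big(\frac{\beta\pi^4}{90}\,\frac{K^{9/2}}{n^2}\Big)\Big|\to0.
\]
\end{theorem}

\begin{proof}
Constants may now depend on $U_0$. Let $g\in\mathbb R^{N+1}$ be the orthogonal image of $\xi$ from Section \ref{SecMatrix}, so that the centered eigenvalues are $G^N(g)$. The density of $g$ satisfies the Hessian bound required in Lemma \ref{LemTV}. A Poincar\'e inequality implies exponential tails. By Bernstein's inequality, $\Prob(\max|g_m|>a-1)\to0$ if we take $a=C\sqrt{\log N}$ with $C$ large. The deterministic estimates above are unaffected by this choice.

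Let $M:=\max(2K+1,\lceil N^{1/4}\rceil)$. By (\ref{Comb1}) and Lemma \ref{LemHigh}, $G_k^N-G_k^M=O(\Lambda/M)$ near the cube. By (\ref{Cauchy}), $G^N-G^M$ and its first two derivatives have Euclidean norms $O(\Lambda N^{-1/8})$. Step 1 and Lemma \ref{LemTV} with $w=0$ give $\dtv(G^N(g),G^M(g))\to0$.

The vector $G^M(g)$ depends only on $X:=(g_0,\ldots,g_M)$. We can write $X=\sum_j\xi_jo_j$, with $\sum_jo_jo_j^T=I$ and $|o_j|^2\le2(M+1)/N$. Let $\mathsf t_0$ be a square integrable Stein kernel of $\xi_1$; it has mean $1$. Then
\[
\E\Big[\sum_j\mathsf t_0(\xi_j)\,o_jo_j^T\,\Big|\,X\Big]\quad\text{and}\quad
\E\Big[\sum_j(\xi_j-U_0'(\xi_j))\,o_j\,\Big|\,X\Big]
\]
are, respectively, a Stein kernel of $X$ and the gradient of the logarithm of its density relative to the Gaussian. By independence and Jensen's inequality,
\[
\mathsf S^2\le C\sum_j|o_j|^4\le CM^2/N,\qquad\mathsf I\le C\sum_j|o_j|^2\le CM.
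\]
So (\ref{HSI}) gives $\mathsf H\le CM^2\log N/N\to0$. By Pinsker's inequality, $X$ may be replaced by a standard Gaussian vector at a cost $o(1)$ in total variation. Theorem \ref{Main}(a), for the matrix of size $M-1\ge2K$, now proves the first claim.

In particular, for $K\le N^{0.45}$ the distance $d(n,K)$ differs from its Gaussian counterpart by $o(1)$, uniformly in $K$. The second claim follows from Theorem \ref{Raw} in this range, and from monotonicity for larger $K$.
\end{proof}

\end{document}
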